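# A PLANE-ROTATION PROOF THAT SCF SELF-DISTILLATION IS PROJECTED GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that predicts Kohn–Sham Hamiltonians can be trained on self-consistent field (SCF) corrections of its own outputs. The main theorem about this method says that its idealized form is projected gradient descent on the quadratic energy error and converges linearly. The theorem rests on a symmetry of the SCF Jacobian, which earlier arguments obtain from perturbation theory for eigenspaces. We obtain it by rotating one occupied orbital into one virtual orbital. Along this rotation the Hamiltonian and the density are both known exactly, so no perturbed eigenproblem has to be solved. The rest of the proof is least squares and one norm inequality. We recover the theorem with its original hypotheses, step-size range, and rate.

## 1 INTRODUCTION

Kohn–Sham density functional theory (DFT) determines a Hamiltonian as a fixed point of the SCF map, which builds a new Hamiltonian from the occupied orbitals of the current one (Kohn & Sham, 1965). On-policy self-distillation (OPSD; Anonymous, 2027) uses this map to train a network without converged labels. Theorem 1 of that paper identifies the idealized training loop with projected gradient descent. Its limit is the representable prediction with the least quadratic energy error.

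The theorem assumes that the Jacobian $A$ of the SCF residual has positive eigenvalues. That assumption alone does not control a projected iteration. A proof must also show that $A$ is self-adjoint in the metric used for fitting, and this is the only step that involves electronic structure.

Earlier arguments take this step by adding a perturbation to the Hamiltonian and solving for the change in its occupied subspace. The OPSD paper states the resulting response formula without deriving it. Derivations in the SCF literature use a contour integral (Cancès et al., 2021), the Daleckii–Krein theorem (Upadhyaya et al., 2018), a Sylvester equation (Bai et al., 2020), or linearized constraints on the density (McWeeny, 1962).

We avoid the perturbed eigenproblem. A Jacobian can be evaluated along any curve with the right tangent, so we choose a curve whose eigenvectors are known in advance: a rotation of occupied orbital $i$ into virtual orbital $a$. The Hamiltonian and the density then move in the same direction, with velocities $\epsilon_i-\epsilon_a$ and $2$. Up to sign, the ratio of these numbers is the weight that defines the fitting metric, and the symmetry follows.

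Section 3 sets up the rotation, and Section 4 states the theorem and compares the proofs. Appendices C.1 and C.2 complete the proof. Appendices C.3 and C.4 show that the Jacobian in the statement exists and recover the supplementary claims of the original proof. We use only finite-dimensional linear algebra and calculus. The individual tools are classical, and Appendix B credits them.

## 2 PRELIMINARIES

We work under the assumptions of Anonymous (2027, Section 4 and Appendices C.1, C.2, and C.5), restated here in full.

**Kohn–Sham DFT.** Hamiltonians and densities lie in $\mathrm{Sym}(B)$, the real symmetric $B\times B$ matrices, with $\langle U,V\rangle_F=\mathrm{Tr}(UV)$. Fix $1\le n_{\mathrm{occ}}<B$. Indices $i\le n_{\mathrm{occ}}$ are occupied, and indices $a>n_{\mathrm{occ}}$ are virtual. The orbitals of $\mathbf H$ solve $\mathbf{HC}=\mathbf{SC}\boldsymbol\epsilon$ and $\mathbf C^\top\mathbf{SC}=\mathbf I$, with overlap $\mathbf S\succ0$ and energies in nondecreasing order. If the gap $\epsilon_{n_{\mathrm{occ}}+1}-\epsilon_{n_{\mathrm{occ}}}$ is positive, the occupied columns define the density $\mathbf P(\mathbf H)=2\mathbf C_{\mathrm{occ}}\mathbf C_{\mathrm{occ}}^\top$.

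**The SCF map.** The Fock build $\mathbf F=\nabla\mathcal E$ is the gradient of the energy, and the SCF map is $\Phi(\mathbf H)=\mathbf F(\mathbf P(\mathbf H))$. Let $\mathbf H^\star$ be a fixed point with gap $\delta>0$ and density $\mathbf P^\star$, and let $\mathcal E$ be $C^2$ near $\mathbf P^\star$. The kernel $\mathcal K=\mathrm D\mathbf F(\mathbf P^\star)$ is a Hessian, so it is symmetric for $\langle\cdot,\cdot\rangle_F$.

We take the orbitals $\mathbf C$ of $\mathbf H^\star$ as the basis. The substitutions $\mathbf H\mapsto\mathbf C^\top\mathbf H\mathbf C$ and $\mathbf P\mapsto\mathbf C^{-1}\mathbf P\mathbf C^{-\top}$ preserve $\mathrm{Tr}(\mathbf{HP})$, and hence the relation $\mathbf F=\nabla\mathcal E$. In this basis,

$$\mathbf S=\mathbf I,\qquad \mathbf H^\star=\mathrm{diag}(\epsilon_1,\dots,\epsilon_B),\qquad \mathbf P^\star=\mathrm{diag}(2,\dots,2,0,\dots,0).$$

**The response metric.** The matrices $X_{ia}=e_ie_a^\top+e_ae_i^\top$ span the occupied–virtual space $\mathcal O$. Let $\Pi_{\mathrm{ov}}$ be the Frobenius projection onto it. On $\mathcal O$, define

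$$\chi_+X_{ia}=\frac{2}{\epsilon_a-\epsilon_i}X_{ia},\qquad \langle u,v\rangle_\chi=\langle\chi_+u,v\rangle_F,\qquad Av=v-\Pi_{\mathrm{ov}}\mathrm D\Phi(\mathbf H^\star)v.$$

Here $\chi_+$ is only a positive diagonal weighting. We assume no relation between it and the density.

**The distillation round.** The network is evaluated at finitely many fixed inputs, called flow states, each with its own $\mathbf H^\star$ and $\mathcal O$. The vector $\boldsymbol x$ stacks the predicted occupied–virtual entries, and $\boldsymbol x^\star$ stacks the self-consistent ones. Inner products are summed over states, and $A$ acts on each state separately. The linearized SCF map is

$$\Phi_{\mathrm{lin}}(\boldsymbol x)=\boldsymbol x-A(\boldsymbol x-\boldsymbol x^\star).$$

Predictions are affine in the parameters and range over $\mathcal A=\boldsymbol x_0+\mathcal V$. The subspace $\mathcal V$ is arbitrary and may couple the states. We write $\Pi_{\mathcal V}$ for the $\chi$-orthogonal projection onto it.

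Fix $\beta>0$, $\lambda_{\mathrm{neg}}\ge0$, and $0\le m<1$. In round $k$, the actor predicts $\boldsymbol x_k$ and receives the correction $\boldsymbol d_k=\Phi_{\mathrm{lin}}(\boldsymbol x_k)-\boldsymbol x_k$. The learner minimizes the paired loss and is then averaged into the actor:

$$\Delta_k=\operatorname*{arg\,min}_{\Delta\in\mathcal V}\ \tfrac12\|\beta\Delta-\boldsymbol d_k\|_\chi^2+\tfrac{\lambda_{\mathrm{neg}}}2\|\beta\Delta\|_\chi^2,\qquad \boldsymbol x_{k+1}=m\boldsymbol x_k+(1-m)(\boldsymbol x_k+\Delta_k).\tag{1}$$

## 3 ORBITAL ROTATION WITH THE SCF MAP

Fix one flow state and one pair $(i,a)$. Let $R=R_{ia}(t)$ be the plane rotation

$$e_i\mapsto\cos t\,e_i+\sin t\,e_a,\qquad e_a\mapsto-\sin t\,e_i+\cos t\,e_a,$$

which fixes the other basis vectors. The proof uses two facts about it.

First, $R\mathbf H^\star R^\top$ has the same eigenvalues as $\mathbf H^\star$, with eigenvectors $Re_p$. Its density is therefore exactly $R\mathbf P^\star R^\top$, and for small $t$,

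$$\Phi(R\mathbf H^\star R^\top)=\mathbf F(R\mathbf P^\star R^\top).\tag{2}$$

Second, for a diagonal matrix $G$, the product rule applied to $RGR^\top=\sum_pG_{pp}(Re_p)(Re_p)^\top$ gives

$$\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}RGR^\top=(G_{ii}-G_{aa})X_{ia}.\tag{3}$$

Neither fact is affected by repeated energies among the occupied or among the virtual orbitals.

## 4 THEORETICAL JUSTIFICATION

We prove the following statement, which includes the explicit rate obtained in the original proof.

**Theorem 1** (Distillation as projected gradient descent; Anonymous, 2027)**.** *Suppose that the spectrum of $A$ is contained in $[\delta_{\mathrm{stab}},1+\Lambda]$, where $\delta_{\mathrm{stab}}>0$. Set*

$$\eta=\frac{1-m}{\beta(1+\lambda_{\mathrm{neg}})},\qquad Q(\boldsymbol x)=\tfrac12\langle\boldsymbol x-\boldsymbol x^\star,A(\boldsymbol x-\boldsymbol x^\star)\rangle_\chi.$$

*(a) The rounds (1) satisfy $\boldsymbol x_{k+1}=\boldsymbol x_k+\eta\,\Pi_{\mathcal V}(\Phi_{\mathrm{lin}}(\boldsymbol x_k)-\boldsymbol x_k)$.*

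*(b) This recursion is projected gradient descent for $Q$ on $\mathcal A$, in the response metric and with step $\eta$.*

*(c) $Q$ has a unique minimizer $\boldsymbol x^\dagger$ on $\mathcal A$. If $0<\eta<2/(1+\Lambda)$, then*

$$\|\boldsymbol x_{k+1}-\boldsymbol x^\dagger\|_\chi\le\rho\,\|\boldsymbol x_k-\boldsymbol x^\dagger\|_\chi,\qquad \rho=\max\{|1-\eta\delta_{\mathrm{stab}}|,\ |1-\eta(1+\Lambda)|\}<1.$$

The two terms in $\rho$ balance at $\eta=2/(1+\Lambda+\delta_{\mathrm{stab}})$, which gives the best bound.

**Where the difficulty lies.** For a general operator, the eigenvalue hypothesis does not imply convergence. The matrix $A=\left(\begin{smallmatrix}-1&2\\-2&3\end{smallmatrix}\right)$ has the double eigenvalue $1$. With the Euclidean metric, $\boldsymbol x^\star=0$, and $\mathcal A=\mathrm{span}\{e_1\}$, the recursion is $\boldsymbol x_{k+1}=(1+\eta)\boldsymbol x_k$. Appendix C.7 of the OPSD paper exhibits the same failure. Citing a convergence theorem for gradient descent is therefore not enough: the symmetry of $A$ has to be derived from the SCF map.

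**What is simpler.** The original proof is the only earlier proof of Theorem 1 that we know. Table 1 also includes a stronger competitor, the shortest proof we could assemble from other published arguments.

Table 1: **Three routes to Theorem 1.** The first two rows prove the theorem as stated. The last two justify its setting and interpretation.

| Step | OPSD paper | Assembled from earlier work | This paper |
|---|---|---|---|
| Symmetry of $A$ | Response formula (stated), then block form of the Jacobian | Solve for the response to a general perturbation, then apply the chain rule | Differentiate (2) in one angle |
| Convergence | Restrict $A$ to $\mathcal V$, bound the new spectrum, invert, identify the fixed point | Projections do not increase norms | Projections do not increase norms |
| Existence of $\mathrm D\Phi$ | Smoothness of the projector (stated) | Contour integral or matrix-function theory | The same angles, used as coordinates |
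| Energy meaning of $Q$ | Double-commutator expansion | Gonze's gradient identity | Gonze's gradient identity |

The saving over both alternatives is in the first row. Even the most elementary response calculation, which assumes differentiability, linearizes the two equations $\mathbf{HP}=\mathbf{PH}$ and $\mathbf P^2=2\mathbf P$ and solves them block by block for the unknown change in density. In (2) the density is already known, and one $2\times2$ derivative handles both sides. Our contraction step is the textbook one, and we do not claim to have shortened it.

## 5 CONCLUSION

The convergence theorem for SCF self-distillation needs no eigenspace perturbation theory. Rotating a pair of orbitals produces the weights of the response metric and shows that the residual Jacobian is self-adjoint in it. The result concerns the same linearized, exactly fitted model as the original theorem and makes no further claim about practical training.

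# APPENDIX

## A NOTATION

| Symbol | Meaning | Defined |
|---|---|---|
| $\mathcal E$, $\mathbf F$, $\mathcal K$ | Energy; its gradient; its Hessian at $\mathbf P^\star$ | §2 |
| $\Phi$, $\mathbf H^\star$, $\delta$ | SCF map; fixed point; its gap | §2 |
| $\mathcal O$, $X_{ia}$, $\chi_+$ | Occupied–virtual space; its basis; metric weights | §2 |
| $A$ | Residual Jacobian on the occupied–virtual entries | §2 |
| $\mathcal A$, $\mathcal V$ | Prediction family; its directions | §2 |
| $R_{ia}(t)$ | Rotation of orbital $i$ into orbital $a$ | §3 |
| $Q$, $\boldsymbol x^\dagger$, $\eta$, $\rho$ | Objective; minimizer on $\mathcal A$; step; rate | §4 |

## B RELATED WORK

**SCF convergence.** Theorem 1, the model (1), and the claims in Proposition 2 are due to Anonymous (2027). Our proofs of Theorem 1(a) and Proposition 2(ii) are the same routine calculations as theirs. Cancès et al. (2021) showed that the unprojected SCF Jacobian, in density variables, is self-adjoint in a gap-weighted inner product. Lemma 1 is the Hamiltonian form of that fact, so only its derivation is offered as a simplification. Upadhyaya et al. (2018) and Bai et al. (2020) compute the corresponding Jacobian for nonlinear eigenvector problems.

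**Rotations.** Differentiating a conjugation identity is a classical device. For matrix functions it gives $\mathrm Df(H)[\kappa,H]=[\kappa,f(H)]$ (see Bhatia & Sinha, 1999), and our argument applies this idea to the SCF map. Orbital rotations are also standard in quantum chemistry, and the OPSD paper uses them to expand the energy. The coordinates in Appendix C.3 are a plane-rotation variant of the Schrieffer–Wolff chart, which Pintér et al. (2024) construct with the inverse function theorem.

**Gradient methods.** The view of the SCF residual as a preconditioned energy gradient goes back to Gonze (1996). Herbst & Levitt (2021, Equation 17) give it for Hamiltonians at finite temperature, and our proof of Proposition 2(i) is the gapped, zero-temperature analogue. The contraction argument for projected gradient descent is standard; Taylor et al. (2018) discuss its history and the sharpness of the rate.

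## C THEORY AND PROOFS

### C.1 Symmetry at the fixed point

**Lemma 1** (Symmetry in the response metric)**.** *For $u,v\in\mathcal O$,*

$$\langle u,Av\rangle_\chi=\langle u,v\rangle_\chi+\langle\chi_+u,\mathcal K\chi_+v\rangle_F.\tag{4}$$

*Hence $A$ is self-adjoint in the response metric, at each flow state and on the stacked space.*

*Proof.* Differentiate (2) at $t=0$ and use (3) on both sides:

$$(\epsilon_i-\epsilon_a)\,\mathrm D\Phi(\mathbf H^\star)X_{ia}=2\,\mathcal KX_{ia}.$$

Since the $X_{ia}$ span $\mathcal O$, this gives $Av=v+\Pi_{\mathrm{ov}}\mathcal K\chi_+v$. Taking the Frobenius product with $\chi_+u\in\mathcal O$ yields (4). Its right side is symmetric in $u$ and $v$, and so is its sum over flow states. □

### C.2 The proof of Theorem 1

*(a) The update.* The loss in (1) is a strictly convex quadratic whose gradient on $\mathcal V$ is $\beta\big(\beta(1+\lambda_{\mathrm{neg}})\Delta-\Pi_{\mathcal V}\boldsymbol d_k\big)$. This vanishes at $\Delta_k$, so $\boldsymbol x_{k+1}-\boldsymbol x_k=(1-m)\Delta_k=\eta\Pi_{\mathcal V}\boldsymbol d_k$. In particular, every $\boldsymbol x_k$ lies in $\mathcal A$.

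*(b) The gradient.* By Lemma 1, $\nabla_\chi Q(\boldsymbol x_k)=A(\boldsymbol x_k-\boldsymbol x^\star)=-\boldsymbol d_k$. The gradient step is thus $\boldsymbol x_k+\eta\boldsymbol d_k$, and its nearest point in $\mathcal A$ is $\boldsymbol x_k+\eta\Pi_{\mathcal V}\boldsymbol d_k=\boldsymbol x_{k+1}$.

*(c) The rate.* By Lemma 1, $A$ has a $\chi$-orthonormal eigenbasis. The eigenvalue hypothesis then makes $A$ positive definite and gives $\|\mathrm I-\eta A\|_\chi\le\rho$.

Thus $2Q$ is the squared distance to $\boldsymbol x^\star$ for the inner product $\langle\cdot,A\,\cdot\rangle_\chi$. Its unique minimizer on $\mathcal A$ is the foot of the perpendicular, which satisfies $\Pi_{\mathcal V}A(\boldsymbol x^\dagger-\boldsymbol x^\star)=0$. We may therefore replace $\boldsymbol x^\star$ by $\boldsymbol x^\dagger$ in the update. Since $\boldsymbol x_k-\boldsymbol x^\dagger\in\mathcal V$,

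$$\|\boldsymbol x_{k+1}-\boldsymbol x^\dagger\|_\chi=\|\Pi_{\mathcal V}(\mathrm I-\eta A)(\boldsymbol x_k-\boldsymbol x^\dagger)\|_\chi\le\rho\,\|\boldsymbol x_k-\boldsymbol x^\dagger\|_\chi.$$

Finally, $\rho<1$ because $0<\eta\delta_{\mathrm{stab}}\le\eta(1+\Lambda)<2$. □

### C.3 Existence of the Jacobian

The hypothesis of Theorem 1 refers to $\mathrm D\Phi(\mathbf H^\star)$, and Lemma 1 uses only that this derivative exists. The same rotations show that it always does.

**Proposition 1** (Rotation angles as coordinates)**.** *Let $\mathbf H\in\mathrm{Sym}(B)$ have a positive gap. Then $\mathbf P$ is smooth near $\mathbf H$, and $\mathrm D\mathbf P(\mathbf H)=-\chi_+\Pi_{\mathrm{ov}}$, where both operators are formed from the orbitals and energies of $\mathbf H$.*

*Proof.* Work in an ordered orthonormal eigenbasis of $\mathbf H$. Let $U(\boldsymbol t)=\prod_{i,a}R_{ia}(t_{ia})$, in any fixed order, and let $Y$ range over the block-diagonal matrices $\mathcal O^\perp$. By (3), the smooth map

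$$(\boldsymbol t,Y)\mapsto U(\boldsymbol t)(\mathbf H+Y)U(\boldsymbol t)^\top$$

has derivative $(\boldsymbol t,Y)\mapsto\sum_{i,a}t_{ia}(\epsilon_i-\epsilon_a)X_{ia}+Y$ at the origin. This is a bijection onto $\mathrm{Sym}(B)$, so $(\boldsymbol t,Y)$ are smooth coordinates near $\mathbf H$ by the inverse function theorem.

When $\|Y\|_2$ is less than half the gap, the occupied block of $\mathbf H+Y$ has all its Rayleigh quotients below the middle of the gap, and the virtual block has all of them above it. The density in these coordinates is therefore $U(\boldsymbol t)\mathbf P(\mathbf H)U(\boldsymbol t)^\top$. It is smooth and independent of $Y$, and its $t_{ia}$-derivative at the origin is $2X_{ia}$ by (3). Comparing the two derivatives gives the formula. □

Consequently $\Phi=\mathbf F\circ\mathbf P$ is $C^1$ near $\mathbf H^\star$. Its Jacobian at $\mathbf H^\star$ vanishes on $\mathcal O^\perp$, so the linearized map depends only on the entries collected in $\boldsymbol x$.

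### C.4 Energy error and bounds from the gap

The original proof contains three further claims. Theorem 1 does not depend on them, but we prove them so that the two proofs cover the same ground.

**Proposition 2** (Supplementary estimates)**.**

*(i) At one flow state, let $Z\in\mathrm{Sym}(B)$ tend to zero and put $v=\Pi_{\mathrm{ov}}Z$. Then*

$$\mathcal E(\mathbf P(\mathbf H^\star+Z))-\mathcal E(\mathbf P^\star)=\tfrac12\langle v,Av\rangle_\chi+o(\|Z\|_F^2).$$

*Summing over states identifies $Q$ with the second-order energy error.*

*(ii) Under the hypothesis of Theorem 1, every $\boldsymbol z\in\mathcal A$ satisfies*

$$\delta_{\mathrm{stab}}\|\boldsymbol x^\dagger-\boldsymbol x^\star\|_\chi^2\le(1+\Lambda)\|\boldsymbol z-\boldsymbol x^\star\|_\chi^2.$$

*(iii) At one flow state, let $k_\pm\ge0$ satisfy $-k_-\|u\|_F^2\le\langle u,\mathcal Ku\rangle_F\le k_+\|u\|_F^2$ on $\mathcal O$. Then the spectrum of $A$ lies in $[1-2k_-/\delta,\ 1+2k_+/\delta]$. For every pair $(i,a)$, its maximum is at least $1+2\mathcal K_{ia,ia}/(\epsilon_a-\epsilon_i)$, where $\mathcal K_{ia,ia}=\frac12\langle X_{ia},\mathcal KX_{ia}\rangle_F$.*

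*Proof. (i) Energy.* For $s\in[0,1]$, put $\mathbf H_s=\mathbf H^\star+sZ$ and $\mathbf P_s=\mathbf P(\mathbf H_s)$. For small $Z$, every $\mathbf H_s$ has a positive gap. By Proposition 1, the derivative $\dot{\mathbf P}_s$ has zero diagonal in an eigenbasis of $\mathbf H_s$, so $\langle\mathbf H_s,\dot{\mathbf P}_s\rangle_F=0$. Hence

$$\frac{\mathrm d}{\mathrm ds}\mathcal E(\mathbf P_s)=\langle\Phi(\mathbf H_s)-\mathbf H_s,\dot{\mathbf P}_s\rangle_F.$$

Uniformly in $s$, the two factors are $-s(Z+\mathcal K\chi_+v)+o(\|Z\|_F)$ and $-\chi_+v+o(\|Z\|_F)$. By (4), their inner product is $s\langle v,Av\rangle_\chi+o(\|Z\|_F^2)$. Integrate over $[0,1]$.

*(ii) Céa's bound.* The left side is at most $2Q(\boldsymbol x^\dagger)$, the right side is at least $2Q(\boldsymbol z)$, and $Q(\boldsymbol x^\dagger)\le Q(\boldsymbol z)$.

*(iii) Gap bounds.* By (4), the Rayleigh quotient of $A$ at $v\ne0$ is $1+\langle\chi_+v,\mathcal K\chi_+v\rangle_F/\|v\|_\chi^2$. Every weight of $\chi_+$ is at most $2/\delta$, so $\|\chi_+v\|_F^2\le(2/\delta)\|v\|_\chi^2$, which gives the interval. The choice $v=X_{ia}$ gives the last bound. □
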